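# Polynomial-time Super-resolution below the Rayleigh Limit: From Interaction Energies to Algorithm Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** How far apart must point sources be for recovery from noisy low-frequency Fourier moments? We prove that Rayleigh's criterion is sufficient, with room to spare, in every fixed dimension $d\ge2$. Recovery takes polynomial time, allows any number of sources with complex amplitudes, and has error linear in the noise. In the plane, this places the diffraction limit of Chen and Moitra strictly below Rayleigh's $1.22$, where their bounds were $1.15$ and $1.53$. The proof treats two candidate measures as two species of hard spheres. We also disprove the conjecture that total variation minimization attains the resolution limit in dimension one.

## 1 Introduction

### 1.1 Resolution limits

An instrument that transmits frequencies up to $m$ blurs details of size about $1/m$. For a circular aperture, Abbe's criterion puts the resolution limit at $1/m$, and Rayleigh's puts it at $1.22/m$. Neither is a theorem about recovery, since two sources can be resolved at any distance from accurate enough data.

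A true threshold appears when there are many sources. Above a critical separation, polynomial accuracy in the data suffices. Below it, exponential accuracy is needed [Moitra, 2015; Chen and Moitra, 2021]. We study where this threshold lies and which algorithms reach it.

### 1.2 Sparse measure recovery

Let $\mu=\sum_{i=1}^n a_i\delta_{w_i}$ be a measure on the torus $\mathbb R^d/\mathbb Z^d$, with $a_i\in\mathbb C$ and $|a_i|\le1$.

**Assumption 1.** The wrap-around Euclidean distance between any two of the $w_i$ is at least $\ell\in(0,1]$.

We observe the noisy moments
$$y_k=\int e^{-2\pi \mathrm i k\cdot w}\,d\mu(w)+e_k,\qquad k\in\mathbb Z^d,\quad |k|\le m,\quad |e_k|\le\eta .$$
The relevant parameter is $m\ell$. Let $j_{\alpha}$ be the first positive zero of the Bessel function $J_\alpha$. Rayleigh's criterion reads $m\ell\ge\rho_d$, where
$$\rho_d=j_{d/2}/\pi,\qquad \rho_1=1,\quad \rho_2=1.2196\ldots,\quad\rho_3=1.4302\ldots$$

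Daneshmand and Bach [2022] recover equal-weight measures in dimension one by gradient descent on the energy of two interacting species. Their algorithm needs $m$ of order $n/\ell$. They raise two issues: how non-convex particle methods compare with convex relaxation, and the complexity of recovery in higher dimensions.

In dimension one, Moitra [2015] shows that the matrix pencil method is stable when $m>1/\ell+1$, and that no method is stable when $m<(1-\epsilon)/\ell$. Total variation minimization succeeds for large $m$ when $m\ell\ge2$ [Candès and Fernandez-Granda, 2014], and even when $m\ell\ge1.26$ [Fernandez-Granda, 2016]. Experiments in the first of these papers led to the conjecture that its threshold is also $1$. Ferreira Da Costa and Dai [2018] prove the necessity half of this conjecture.

In the plane, Chen and Moitra [2021] prove an exponential lower bound for $m\ell<2/\sqrt3=1.154\ldots$ They give a polynomial-time algorithm for $m\ell>2j_0/\pi=1.530\ldots$ Rayleigh's value lies inside this gap. Other algorithms are polynomial in $d$ as well, but do not aim at the critical constant [Huang and Kakade, 2015].

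The closest work on stability uses Ingham-type kernels [Ingham, 1936; Diederichs, 2019; Hockmann and Kunis, 2023]. In particular, Hockmann [2023] controls the Cramér–Rao bound when $m\ell>\rho_d$. That result concerns infinitesimal changes of $\mu$. It does not exclude a distant measure with almost the same moments, and it gives no algorithm. To our knowledge, all earlier global guarantees for $d\geq2$ need a larger separation.

### 1.3 Main results

**Theorem 1 (informal version of Theorem 6).** *For every $d\ge2$ there is a constant $\gamma_d<\rho_d$ with the following property. If $m\ell\ge\gamma_d$, then $\mu$ can be recovered with error $O(\eta+\epsilon)$ in time polynomial in $1/\ell$ and $1/\epsilon$. The constants depend only on $d$.*

Thus the planar diffraction limit lies in $[2/\sqrt3,\rho_2)$. Rayleigh's criterion guarantees efficient recovery, but it is not the limit.

**Theorem 2 (informal version of Theorem 9).** *In dimension one, for every large $m$, total variation minimization fails on a measure with a bounded number of spikes, amplitudes $\pm1$, and $m\ell\ge1.002$.*

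So the conjecture above is false. There is a range of separations in which recovery is stable and efficient, while total variation minimization fails even without noise.

### 1.4 Limitations and discussions

We do not determine the exact planar limit. The remaining gap is less than $6\%$. We also do not determine the exact threshold of total variation minimization, which now lies in $[1.002,1.26]$.

The constants in Theorem 1, including $\rho_d-\gamma_d$ and the exponent of the running time, come from a compactness argument and are not explicit. The algorithm searches exhaustively over a bounded number of particles at a time. It is not gradient descent, and we do not claim that it is practical.

### 1.5 Outline

The proof of Theorem 1 has three steps.

- Section 2 shows that an interaction energy is nonnegative on every difference of two separated measures.
- Section 3 turns this into a stability bound below Rayleigh's criterion.
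- Section 4 uses the bound to reduce recovery to problems with a bounded number of particles.

Section 5 applies the result to photon samples, and Section 6 treats convex relaxation. Proofs are in the Appendix. Throughout, $C$ denotes constants that depend only on $d$.

## 2 An interaction energy for two species

We rescale so that the separation is one. Call a discrete measure on $\mathbb R^d$ *separated* if its atoms are at mutual distance at least $1$. Let $\mathcal D$ be the set of differences $\nu=\mu-\mu'$ of two finitely supported, separated complex measures. An atom of $\mu$ may be arbitrarily close to an atom of $\mu'$. We write $\widehat\nu(\xi)=\int e^{-\mathrm i\xi\cdot x}d\nu(x)$. In these units, Rayleigh's cutoff is
$$\kappa=2\pi\rho_d=2j_{d/2}.$$

Let $B$ be the open ball of radius $1/2$ around the origin. Set $J(r)=r^{1-d/2}J_{d/2-1}(r)$ and
$$\varphi(x)=\big(J(\kappa|x|)-J(\kappa/2)\big)\mathbf 1_B(x).$$
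Since $J'(r)=-r^{1-d/2}J_{d/2}(r)$, the function $J$ decreases on $[0,\kappa/2]$ and $J'(\kappa/2)=0$. Hence $\varphi$ is nonnegative and $C^1$. The function $J(\kappa|x|)$ solves the Helmholtz equation, so
$$(\Delta+\kappa^2)\varphi=c_0\mathbf 1_B \tag{1}$$
for a constant $c_0$. Integrating (1) shows that $c_0>0$. We define the energy
$$E(\nu)=\int(\kappa^2-|\xi|^2)\,|\widehat\varphi(\xi)|^2\,|\widehat\nu(\xi)|^2\,d\xi .$$

This kernel is known. It appears in sphere packing bounds [Cohn and Elkies, 2003], and Hockmann [2023] uses it for the local analysis mentioned above. The new point is that the energy is nonnegative on all of $\mathcal D$, with no matching between the two supports.

**Lemma 3 (two-species inequality).** *For every $d\ge1$ and $\nu\in\mathcal D$, we have $E(\nu)\ge0$.*

The reason is geometric. By (1), two particles interact through the mass of the bump $\varphi$ around one that falls in the ball $B$ around the other. The balls of one species are disjoint. Therefore the total attraction on a particle is at most its self-interaction.

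Lemma 3 and Markov's inequality give, for every $K>\kappa$,
$$\int_{|\xi|\le K}|\widehat\varphi\,\widehat\nu|^2\ \ge\ \Big(1-\frac{\kappa^2}{K^2}\Big)\int_{\mathbb R^d}|\widehat\varphi\,\widehat\nu|^2 .$$
So above Rayleigh's cutoff, a fixed fraction of the difference between any two separated measures is visible. In dimension one, this is exactly Moitra's threshold.

## 3 Beyond Rayleigh's criterion: Global stability

Write $\|\nu\|_{-s}^2=\int(1+|\xi|^2)^{-s}|\widehat\nu|^2d\xi$ for the negative Sobolev norms, and fix $s=d+2$.

Unit intervals tile the line, so their boundaries can cancel. Distinct spheres in higher dimensions cannot cancel. The next lemma makes this quantitative.

**Lemma 4 (spheres do not cancel).** *For $d\ge2$ and $\nu\in\mathcal D$, we have $\|\nu\|_{-s}\le C\|\mathbf 1_B*\nu\|_{-1}$.*

Together, the two lemmas let us discard the frequencies near the cutoff.

**Theorem 5 (global stability).** *For every $d\ge2$ there are $\delta\in(0,\kappa/3)$ and $C$ such that all $\nu\in\mathcal D$ obey*
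$$\|\nu\|_{-s}\le C[\nu],\qquad\text{where}\quad [\nu]^2:=\int_{|\xi|\le\kappa-2\delta}|\widehat\nu(\xi)|^2d\xi .$$

The constants do not depend on the number of atoms, their amplitudes, or the diameter of the support. From now on we fix this $\delta$ and set
$$\gamma_d=\frac{\kappa-\delta}{2\pi}<\rho_d .$$

## 4 A polynomial-time algorithm below the Rayleigh limit

Algebraic methods, including that of Chen and Moitra, factor an array of moments indexed by sums of two frequencies. Their analysis needs the exponentials $e^{2\pi\mathrm i\xi\cdot w_i}$ to be well conditioned on *half* of the band, $|\xi|\le m/2$.

In the plane, this requirement fails for $m\ell<\sqrt2$. To see this, put the amplitudes $(-1)^{p+q}\binom Np\binom Nq$ on a square grid of spacing $\ell$. Their Euclidean norm is at least $4^N/(2N+1)$. Their exponential sum has modulus $|4\sin(\pi\ell\xi_1)\sin(\pi\ell\xi_2)|^N$, which is exponentially smaller on the half band. Reaching Rayleigh's criterion therefore needs a different argument.

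Our algorithm rests on one observation. Multiplying a measure by a window preserves its separation, so Theorem 5 applies to each window by itself. The tail of a window involves many particles, but the current estimate can stand in for them.

Put $L=1/\ell$ and $x=Lw$, and view $\mu$ as a separated, $L$-periodic measure on $\mathbb R^d$. The data define the blurred image
$$g(x)=L^{-d}\sum_{|k|\le\gamma_dL}y_k\,e^{2\pi\mathrm ik\cdot x/L}.$$
The algorithm uses a constant $W\ge\sqrt d$, chosen in Appendix C, and the following objects. A subscript $z$ on $\omega$, $\chi$, $\theta$ or $\mathcal N$ denotes translation by $z$.

- The window $\omega$ is a real Schwartz function with $\omega\ge1$ on $[-1,1]^d$ and $\widehat\omega$ supported in $\{|\xi|\le\delta\}$.
- The cutoff is $\chi(x)=\chi^\circ(x/W)$. Here $\chi^\circ$ is smooth, takes values in $[0,1]$, equals $1$ for $|x|\le1$, and vanishes for $|x|\ge2$.
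- The grid is $Z=(L/\lceil L\rceil)\mathbb Z^d$. The functions $(\theta_z)_{z\in Z}$ form a smooth partition of unity, with $\theta$ supported in $[-1,1]^d$ and derivatives bounded independently of $L$.
- The net $\mathcal N$ consists of all separated measures on $h\mathbb Z^d\cap\{|x|\le3W\}$ whose amplitudes lie in $h(\mathbb Z+\mathrm i\mathbb Z)$ and have modulus at most $\|\omega\|_\infty+1$. The mesh $h$ is a small constant times $\epsilon$.

Members of $\mathcal N$ have a bounded number of atoms, so $|\mathcal N|\le(2/\epsilon)^{C}$.

> **Algorithm 1: Windowed moment matching**
>
> 1. Set $\mu^{(0)}=0$ and $T=\lceil\log_2(1/\epsilon)\rceil$.
> 2. For $t=0,\dots,T-1$:
>    - For each $z\in Z$ modulo $L$, form the target $\tau_z=\omega_z\big(g-(1-\chi_z)\mu^{(t)}\big)$.
>    - Evaluate $[\sigma-\tau_z]$ to accuracy $\epsilon$ for all $\sigma\in\mathcal N_z$. Let $\sigma_z$ have the smallest computed value, and extend this choice periodically in $z$.
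>    - Set $\mu^{(t+1)}=\sum_{z\in Z}(\theta_z/\omega_z)\,\sigma_z$.
> 3. Return the local masses and centroids of $\mu^{(T)}$, as specified in Appendix C.3.

**Theorem 6.** *Let $d\ge2$ and $\epsilon\in(0,1)$. Suppose that Assumption 1 holds, that $m\ell\ge\gamma_d$, and that $|a_i|\ge a_{\min}\ge C(\eta+\epsilon)$ for all $i$. Given the moments, $\ell$, $a_{\min}$ and $\epsilon$, Algorithm 1 uses $(2/(\ell\epsilon))^{C}$ arithmetic operations. It returns exactly $n$ pairs $(\tilde a_i,\tilde w_i)$ which, after relabeling, obey*
$$|\tilde a_i-a_i|\le C(\eta+\epsilon),\qquad \operatorname{dist}(\tilde w_i,w_i)\le \frac{C\ell\,(\eta+\epsilon)}{|a_i|}.$$

The number of sources need not be known. The lower bound on the amplitudes is used only in the last step.

## 5 The diffraction limit for Airy patterns

In the model of Chen and Moitra [2021], photons are drawn independently from the planar density $\sum_ia_iA(x-x_i)$. The weights $a_i\ge a_{\min}$ sum to one, and
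$$A(x)=\frac{J_1(|x|/\sigma)^2}{\pi|x|^2}$$
is the Airy pattern with known width $\sigma$. Abbe's distance is $\pi\sigma$. Rayleigh's distance is the radius $\rho_2\pi\sigma$ of the first dark ring.

**Corollary 7.** *Fix $\gamma>\gamma_2$. Suppose that the sources lie in a known disc of radius $R$ and are separated by $\ell_0\ge\gamma\pi\sigma$. Let $\epsilon\le a_{\min}/C$ and $p\in(0,1)$. From*
$$O_\gamma\Big(\epsilon^{-2}\log\frac{2+R/\ell_0}{p}\Big)$$
*photons, one can estimate every $a_i$ within $C\epsilon$ and every $x_i$ within $C\ell_0\epsilon/a_i$, with probability at least $1-p$. The time is polynomial in $1+R/\ell_0$, $1/\epsilon$ and $\log(1/p)$.*

Since $\gamma_2<\rho_2$, this covers sources at Rayleigh's distance and sources strictly closer than it.

## 6 Convex relaxation does not attain the resolution limit

Let $d=1$ and $\eta=0$. The program of Candès and Fernandez-Granda [2014] is
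$$\min_\nu\|\nu\|_{\rm TV}\quad\text{subject to}\quad\int e^{-2\pi\mathrm ikw}d\nu(w)=y_k\ \text{ for all } |k|\le m.\tag{TV}$$

A real measure solves (TV) only if it has a *certificate*. This is a trigonometric polynomial of degree at most $m$ that is bounded by one and equals $\operatorname{sign}(a_i)$ at each $w_i$. When the degree equals the number of nodes, classical Hermite–Fejér interpolation determines the certificate up to one parameter. Eliminating this parameter gives the following obstruction. Define
$$H(c)=\sqrt{c^2+4}-c\operatorname{arsinh}(c/2).$$

**Lemma 8.** *Let $t_1,\dots,t_N$ be distinct modulo $\pi$. Put*
$$F(t)=\prod_{j=1}^N\sin(t-t_j),\qquad \lambda_j=F'(t_j)^{-2},\qquad c_j=\frac{F''(t_j)}{F'(t_j)} .$$
*If $\sum_j\lambda_jH(c_j)<0$, then there are signs $u_j\in\{\pm1\}$ such that no real polynomial $f(t)=\sum_{|k|\le N}f_ke^{2\mathrm ikt}$ obeys both $\|f\|_\infty\le1$ and $f(t_j)=u_j$ for all $j$.*

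The number $c_j=2\sum_{i\ne j}\cot(t_j-t_i)$ is the force on node $j$ in a logarithmic gas. It vanishes for equally spaced nodes, and $H(0)=2$. Widening a few gaps slightly creates large forces next to them, and $H$ is very negative at large arguments. This costs so little length that the nodes stay above the resolution limit.

**Theorem 9.** *There are integers $n_0$ and $m_0$ with the following property. For every $m\ge m_0$, there is a measure on the circle with $n_0$ atoms, amplitudes $\pm1$, and separation at least $1.002/m$ that is not a minimizer of (TV).*

The obstruction depends only on positions and signs. Hence (TV) also fails on every measure that contains this pattern, whatever the sizes of its amplitudes and whatever its other atoms. In contrast, the measures of Theorem 9 satisfy Moitra's condition $m>1/\ell+1$ for large $m$, so the matrix pencil method recovers them stably.

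## 7 Conclusion

A packing inequality for two species of particles yields global stability for super-resolution at Rayleigh's cutoff. In dimensions two and higher it holds strictly below that cutoff, and windowing turns it into a polynomial-time algorithm. In dimension one, total variation minimization stops short of the resolution limit. The main remaining question is whether the planar limit equals $2/\sqrt3$, the value given by the hexagonal lattice.

## A Interacting particles: Proof of Lemma 3

Let $\psi=\mathbf 1_B*\varphi$. By (1), we have $(\kappa^2-|\xi|^2)|\widehat\varphi|^2=c_0\widehat\psi$. The function $\widehat\psi$ is a product of two $L^2$ functions, so it is integrable. Fourier inversion gives
$$E(\nu)=c_0(2\pi)^d\iint\psi(x-x')\,d\nu(x)\,d\bar\nu(x').$$

The kernel $\psi$ is even and nonnegative. It vanishes for $|x|\ge1$, and $\psi(0)=\int\varphi$. Write $\nu=\sum_ia_i\delta_{x_i}-\sum_jb_j\delta_{x'_j}$, where both sums are separated. Distinct atoms of one species do not interact, so the double integral equals
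$$\psi(0)\Big(\sum_i|a_i|^2+\sum_j|b_j|^2\Big)-2\operatorname{Re}\sum_{i,j}a_i\bar b_j\,\psi(x_i-x_j').\tag{2}$$

The balls $x_j'+B$ are disjoint and $\varphi\ge0$. Hence, for every $i$,
$$\sum_j\psi(x_i-x_j')=\sum_j\int_{x_j'+B}\varphi(x_i-x)\,dx\le\int\varphi=\psi(0).$$
In the same way, $\sum_i\psi(x_i-x_j')\le\psi(0)$ for every $j$. Using $2|a_ib_j|\le|a_i|^2+|b_j|^2$, we conclude that (2) is nonnegative. ∎

## B Global stability

### B.1 Proof of Lemma 4

**Clusters.** Among any three atoms of $\nu$, two belong to the same species and are at distance at least $1$. So each atom has at most one other atom at distance less than $1/4$. We group such pairs together and leave the other atoms as singletons. Points of different clusters are at distance at least $1/4$.

For a unit vector $v$ and $0<t\le1/4$, let $D_{x,v,t}=(\delta_{x+tv}-\delta_x)/t$. Let $D_{x,v,0}$ be the distribution $f\mapsto v\cdot\nabla f(x)$. These distributions depend continuously on $(x,v,t)$. Write cluster $j$ as
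$$b_j\delta_{x_j}+b_j'D_{x_j,v_j,t_j},$$
with $b_j'=t_j=0$ for a singleton. Put $\beta_j=|b_j|+|b_j'|$.

Let $U_j$ be the open unit ball around $x_j$. These balls have bounded overlap. Since $s>d/2+1$, the Sobolev embedding gives
$$\Big|\int f\,d\nu\Big|\le\sum_j\beta_j\|f\|_{C^1(U_j)}\le C\Big(\sum_j\beta_j^2\Big)^{1/2}\|f\|_{H^s}.$$
By duality,
$$\|\nu\|_{-s}^2\le C\sum_j\beta_j^2.\tag{3}$$

**A local estimate.** Let $I_j=\{i:|x_i-x_j|\le2\}$. The size of $I_j$ is at most a constant $M=M(d)$. Only the clusters in $I_j$ affect $\mathbf 1_B*\nu$ on $U_j$. Define
$$A_j=\sup\Big\{\Big|\int(\mathbf 1_B*\nu)f\Big|:\ f\in C_c^\infty(U_j),\ \|f\|_{H^1}\le1\Big\}.$$
We claim that
$$\beta_j\le CA_j+\frac1{2M}\sum_{i\in I_j}\beta_i.\tag{4}$$

Suppose that no constant $C$ works. After translating, normalizing, and removing the clusters outside $I_j$, we get a sequence of configurations with
$$x_j=0,\qquad \sum_{i\in I_j}\beta_i=1,\qquad\beta_j\ge\frac1{2M},\qquad A_j\to0.$$
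Along a subsequence, the number of clusters is constant and all their parameters converge. Let $\nu_\infty$ be the limiting distribution. It is a finite sum of point masses and first derivatives of point masses. Moreover, $\mathbf 1_B*\nu_\infty=0$ on the open unit ball.

The central cluster of $\nu_\infty$ is nonzero, because $\delta_x$ and $D_{x,v,t}$ are linearly independent for every $t\ge0$. It is at distance at least $1/4$ from the other clusters. Hence there is a point $p$ with $|p|\le1/4$ at which $\nu_\infty$ has a nonzero component $b\delta_p+q\cdot\nabla\delta_p$, where $b\in\mathbb C$ and $q\in\mathbb C^d$.

The sphere $S=p+\partial B$ lies in the open unit ball. Consider the spheres of radius $1/2$ around the other support points of $\nu_\infty$. Since $d\ge2$, they meet $S$ in a closed, nowhere dense subset of $S$. Near any other point of $S$, those support points contribute a constant to $\mathbf 1_B*\nu_\infty$. Therefore
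$$b\,\mathbf 1_{p+B}+q\cdot\nabla\mathbf 1_{p+B}$$
is constant near each such point.

The second term is a measure on $S$ whose density is, up to sign, the normal component of $q$. This density must vanish on a dense subset of $S$, so $q=0$. The first term jumps by $b$ across $S$, so $b=0$. This contradiction proves (4).

**Summation.** Square (4) and sum over $j$. Each index belongs to at most $M$ of the sets $I_j$, so
$$\sum_j\beta_j^2\le C\sum_jA_j^2+\frac12\sum_j\beta_j^2 .$$
Now choose almost optimal test functions $f_j$ in the definition of $A_j$, with phases that make the integrals nonnegative. By bounded overlap, $\|\sum_jA_jf_j\|_{H^1}^2\le C\sum_jA_j^2$. Testing $\mathbf 1_B*\nu$ against this sum gives $\sum_jA_j^2\le C\|\mathbf 1_B*\nu\|_{-1}^2$. Together with (3), this proves the lemma. ∎

### B.2 Proof of Theorem 5

Write $P(\xi)=\kappa^2-|\xi|^2$. By (1), we have $c_0\widehat{\mathbf 1_B}=P\widehat\varphi$. Also, $|P|\le(1+\kappa^2)(1+|\xi|^2)$. Lemma 4 therefore gives
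$$\|\nu\|_{-s}^2\le C\int\frac{P^2}{1+|\xi|^2}\,|\widehat\varphi\,\widehat\nu|^2\le C\int|P|\,|\widehat\varphi\,\widehat\nu|^2 .$$

By Lemma 3, the region $\{P<0\}$ contributes no more to the last integral than the region $\{P\ge0\}$. Since $\widehat\varphi$ is bounded,
$$\|\nu\|_{-s}^2\le C\int_{|\xi|\le\kappa}P\,|\widehat\nu|^2 .$$

On the shell $\kappa-2\delta\le|\xi|\le\kappa$, we have $P\le4\kappa\delta$. Hence
$$\|\nu\|_{-s}^2\le C\kappa^2[\nu]^2+4C\kappa\delta(1+\kappa^2)^s\|\nu\|_{-s}^2,$$
where $C$ does not depend on $\delta$. The norm $\|\nu\|_{-s}$ is finite. Choosing $\delta$ so that its coefficient on the right is at most $1/2$ completes the proof. ∎

## C Super-resolution: Proofs of Theorem 6 and Corollary 7

We measure the error in the local norm
$$\|\nu\|_*=\sup\Big\{\Big|\int f\,d\nu\Big|:\ \|f\|_{C^s}\le1,\ f\text{ supported in some ball of radius }1\Big\}.$$
Let $D_t=\|\mu-\mu^{(t)}\|_*$. Since $\mu$ is separated and $|a_i|\le1$, we have $D_0\le C$.

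### C.1 Contraction

In this subsection, the constants $C$ do not depend on $W$. The ideal local solution is $\sigma_z^*=\chi_z\omega_z\mu$, which is separated and finitely supported. We have
$$\tau_z-\sigma_z^*=\omega_z(g-\mu)+\omega_z(1-\chi_z)(\mu-\mu^{(t)}).\tag{5}$$

**The first term.** Let $g_0$ be $g$ without noise. It is the part of the Fourier series of $\mu$ with frequencies $|\xi|\le2\pi\gamma_d=\kappa-\delta$. Multiplication by $\omega_z$ moves frequencies by at most $\delta$, so $[\omega_z(g_0-\mu)]=0$.

The sum defining $g$ has at most $CL^d$ terms, so $\|g-g_0\|_\infty\le C\eta$. Plancherel's identity then gives $[\omega_z(g-\mu)]\le C\eta$.

**The second term.** Its Fourier transform at $\xi$ is the integral of $\omega_z(1-\chi_z)e^{-\mathrm i\xi\cdot x}$ against $\mu-\mu^{(t)}$. Use a fixed smooth partition of unity to split this function into pieces supported in unit balls. The function vanishes for $|x-z|\le W$, and $\omega$ is a Schwartz function. So for $|\xi|\le\kappa$, the $C^s$ norms of the pieces sum to at most $C/W$. Thus (5) yields
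$$[\tau_z-\sigma_z^*]\le C(\eta+D_t/W).\tag{6}$$

**The local search.** Dilate the atoms of $\sigma_z^*$ about $z$ by the factor $1+\sqrt d\,h$. Then round their positions and amplitudes to the nearest grid values. Rounding changes mutual distances by at most $\sqrt d\,h$, so the result is still separated. If $h/\epsilon$ is small enough in terms of $W$ and $d$, the result belongs to $\mathcal N_z$ and is within $\epsilon$ of $\sigma_z^*$ in the seminorm $[\cdot]$.

It follows that $[\sigma_z-\tau_z]\le[\sigma_z^*-\tau_z]+3\epsilon$. Since $\sigma_z-\sigma_z^*\in\mathcal D$, Theorem 5 and (6) give
$$\|\sigma_z-\sigma_z^*\|_{-s}\le C(\eta+\epsilon+D_t/W).$$

**Gluing.** On the support of $\theta_z$ we have $\chi_z=1$ and $\omega_z\ge1$. Hence
$$\mu^{(t+1)}-\mu=\sum_{z\in Z}(\theta_z/\omega_z)(\sigma_z-\sigma_z^*).$$
A test function $f$ for $\|\cdot\|_*$ meets a bounded number of these terms, and $\|f\theta_z/\omega_z\|_{H^s}\le C$ for each of them. Therefore
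$$D_{t+1}\le C_1(\eta+\epsilon+D_t/W),$$
with $C_1$ independent of $W$. We fix $W=\max\{2C_1,\sqrt d\}$. Induction on $t$ gives $D_T\le C(\eta+\epsilon)$.

### C.2 Running time

There are $T$ rounds, $\lceil L\rceil^d$ windows per round, and $(2/\epsilon)^C$ candidates per window. Each $\mu^{(t)}$ is periodic and has a bounded number of atoms per unit cube, with bounded amplitudes.

The function $\widehat\tau_z$ is a combination of $O(L^d)$ modulated translates of $\widehat\omega$, minus a rapidly converging sum over these atoms. The hypotheses imply $\eta\le1$. So on the ball defining $[\cdot]$, the size and the Lipschitz constant of $\widehat\sigma-\widehat\tau_z$ are polynomial in $L$. We choose the fixed smooth functions to be efficiently computable. Truncation and Riemann sums then evaluate $[\sigma-\tau_z]$ to accuracy $\epsilon$ in $(2L/\epsilon)^C$ operations.

### C.3 Reading off the sources

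Take an $L$-periodic grid with $O(L^d)$ points per period, such that every point of $\mathbb R^d$ is within $1/10$ of the grid. For a grid point $p$, let $f_p$ be a translate of a fixed smooth bump that equals $1$ for $|x-p|\le1/10$ and vanishes for $|x-p|\ge1/8$. Mark $p$ if
$$\Big|\int f_p\,d\mu^{(T)}\Big|\ge a_{\min}/2 .$$

This integral differs from $\int f_p\,d\mu$ by at most $CD_T$, which is less than $a_{\min}/2$ by the hypothesis on $a_{\min}$. So every source has a marked point within $1/10$, and every marked point has a source within $1/8$. Marks of the same source are within $1/4$ of each other. Marks of different sources are at least $3/4$ apart. Thus a maximal $1/2$-separated set of marks, taken modulo $L$, contains exactly one mark per source.

For each retained mark $p$, let $F_p$ be a translate of a fixed smooth bump that equals $1$ for $|x-p|\le1/8$ and vanishes for $|x-p|\ge1/2$. Return
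$$\tilde a=\int F_p\,d\mu^{(T)},\qquad \tilde w=\ell\Big(p+\operatorname{Re}\frac1{\tilde a}\int(x-p)F_p\,d\mu^{(T)}\Big).$$

Only one source $(a_i,x_i)$ lies in the support of $F_p$. The two integrals are therefore within $CD_T$ of $a_i$ and of $a_i(x_i-p)$. Since $CD_T\le|a_i|/2$, the bounds of Theorem 6 follow. ∎

### C.4 Proof of Corollary 7

Place the sources on a torus of side $S=2R+\ell_0$. Then Assumption 1 holds with $\ell=\ell_0/S$. Algorithm 1 uses the frequencies $\xi=2\pi k/S$ with $|k|\le\gamma_2/\ell$. They satisfy
$$|\xi|\le\frac{2\pi\gamma_2}{\ell_0}\le\frac{\gamma_2}{\gamma}\cdot\frac2\sigma .$$

The transform $\widehat A$ is the normalized self-convolution of the indicator of a disc of radius $1/\sigma$. Hence $\widehat A(\xi)\ge c(\gamma)>0$ at these frequencies. For a photon $X$, the variable $e^{-\mathrm i\xi\cdot X}/\widehat A(\xi)$ is a bounded, unbiased estimator of the corresponding moment.

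There are $O(\ell^{-2})$ moments. Hoeffding's inequality and a union bound give $\eta\le\epsilon$ with the stated number of photons. Theorem 6 then applies. ∎

## D Convex relaxation

### D.1 Proof of Lemma 8

Define
$$E_j(t)=\lambda_j\big(\csc^2(t-t_j)-c_j\cot(t-t_j)\big).$$
Suppose that $f$ has degree at most $N$, that $\|f\|_\infty\le1$, and that $f(t_j)=u_j\in\{\pm1\}$. Then $f'(t_j)=0$, so $f/F^2$ and $u_jE_j$ have the same principal part at $t_j$.

The difference $f/F^2-\sum_ju_jE_j$ is entire, $\pi$-periodic, and bounded as $\operatorname{Im}t\to\pm\infty$. It is therefore constant. The same argument applies to $1/F^2-\sum_jE_j$. That constant is zero, because its limits at $\pm\mathrm i\infty$ are negatives of each other.

Consequently, for all real $x$ and $y$ that are not nodes,
$$0\le\frac{1-f(x)}{F(x)^2}+\frac{1+f(y)}{F(y)^2}=2\sum_{u_j=-1}E_j(x)+2\sum_{u_j=1}E_j(y).\tag{7}$$
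It suffices to find $x$ and $y$ with $\sum_j\min\{E_j(x),E_j(y)\}<0$. Indeed, choosing $u_j=-1$ exactly when $E_j(x)\le E_j(y)$ then contradicts (7).

We take $y=x+\pi/2$ and integrate over $x$. The function $\min\{E_j(x),E_j(x+\pi/2)\}$ has period $\pi/2$. By reflection, its integral over a period is unchanged when $c_j$ is replaced by $c=|c_j|$.

Put $z=\cot(x-t_j)\in(0,\infty)$. After division by $\lambda_j$, the two values are $1+z^2-cz$ and $1+z^{-2}+c/z$. The first is the smaller one exactly when
$$z\le z_0:=\frac{c+\sqrt{c^2+4}}2 .$$
We have $|dx|=dz/(1+z^2)$. Substituting $1/z$ for $z$ on $(z_0,\infty)$, the integral becomes $\lambda_j$ times
$$\int_0^{z_0}\Big(1-\frac{cz}{1+z^2}\Big)dz+\int_0^{1/z_0}\Big(1+\frac{cz}{1+z^2}\Big)dz=z_0+\frac1{z_0}-c\log z_0=H(c).$$
Summing over $j$ gives
$$\int_0^{\pi/2}\sum_j\min\{E_j(x),E_j(x+\pi/2)\}\,dx=\sum_j\lambda_jH(c_j)<0 .$$
So the integrand is negative on a set of positive measure, and this set contains a suitable $x$. ∎

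### D.2 A configuration of 120 nodes

Let $\vartheta=16\pi/161$, and take the $N=120$ nodes
$$t_{r,q}=\frac{r\vartheta+q\pi}{12},\qquad 1\le r\le10,\quad0\le q\le11 .$$
They form twelve blocks of ten equally spaced points. The gap inside a block is $\vartheta/12=\pi/120.75$. The gap between blocks is $17/16$ times this.

The function $F(t)$ is a constant multiple of $\prod_{r=1}^{10}\sin(12t-r\vartheta)$. Hence $\lambda$ and $|c|$ depend only on $r$, and they are invariant under $r\mapsto11-r$. Differentiating the product gives
$$|c_r|=24\sum_{p=r}^{10-r}\cot(p\vartheta)\quad(r\le5),\qquad\frac{\lambda_{r+1}}{\lambda_r}=\frac{\sin^2((10-r)\vartheta)}{\sin^2(r\vartheta)} .$$

The function $H$ is even and $H'(c)=-\operatorname{arsinh}(c/2)$, so $H$ decreases in $|c|$. Evaluating the formulas above yields the following bounds.

| $r$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| lower bound on $\lvert c_r\rvert$ | $7.47$ | $2.79$ | $1.46$ | $0.75$ | $0.23$ |
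| upper bound on $H(c_r)$ | $-7.41$ | $0.27$ | $1.49$ | $1.87$ | $2$ |
| upper bound on $\lambda_r/\lambda_1$ | $1$ | $1.13$ | $1.19$ | $1.22$ | $1.24$ |

Each column accounts for $24$ nodes, so
$$\frac1{24\lambda_1}\sum_j\lambda_jH(c_j)\le-7.41+0.31+1.78+2.29+2.48<0 .$$

Lemma 8 applies. In the variable $w=t/\pi$, we obtain a $1$-periodic set $\Lambda\subset\mathbb R$ with separation $1/120.75$, and periodic signs $u$ on $\Lambda$. No real trigonometric polynomial of degree at most $120$ is bounded by one and equals $u$ on $\Lambda$.

### D.3 Proof of Theorem 9

Let $\beta=120.995$. Let $\mathcal B$ be the set of entire functions of exponential type at most $2\pi\beta$ that are real and bounded by one on $\mathbb R$. By the Phragmén–Lindelöf principle, its members obey $|f(z)|\le e^{2\pi\beta|\operatorname{Im}z|}$. So $\mathcal B$ is compact for locally uniform convergence. It is also convex and invariant under real translations.

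**No member of $\mathcal B$ equals $u$ on $\Lambda$.** Suppose that $f$ did. The averages $K^{-1}\sum_{q=1}^Kf(\cdot+q)$ would have a limit point in $\mathcal B$ that is $1$-periodic and equals $u$ on $\Lambda$. Since $\beta<121$, this limit is a trigonometric polynomial of degree at most $120$. That contradicts Appendix D.2.

**A finite obstruction.** By compactness, there is a finite set $\Lambda_0\subset\Lambda$ on which no member of $\mathcal B$ equals $u$. Let $n_0=|\Lambda_0|$. Take $m$ so large that $(\beta/m)\Lambda_0\subset[-1/4,1/4]$, and define a measure on the circle by
$$\mu=\sum_{v\in\Lambda_0}u(v)\,\delta_{\beta v/m}.$$
Its separation is at least $\beta/(120.75\,m)>1.002/m$.

**Failure of (TV).** By the Hahn–Banach and Riesz representation theorems, the value of (TV) is the maximum of $\operatorname{Re}\int p\,d\mu$ over trigonometric polynomials $p$ of degree at most $m$ with $\|p\|_\infty\le1$.

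If $\mu$ were a minimizer, some such $p$ would attain the value $n_0$. This forces $p(\beta v/m)=u(v)$ for all $v\in\Lambda_0$. The real trigonometric polynomial $x\mapsto\operatorname{Re}p(\beta x/m)$ would then extend to a member of $\mathcal B$ that equals $u$ on $\Lambda_0$. This contradicts the choice of $\Lambda_0$. ∎
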